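\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,natbib,amsmath,amssymb,amsthm,bm}

\newcommand{\mbf}{\mathbf}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\bf Singular $I(1)$ Vectors, Trivial Cointegration, and Autoregressions without Error Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $\mbf F_t$ be an $r$-dimensional $I(1)$ vector driven by $q<r$ shocks, $d$ of them transitory. When $\mbf F_t$ is linear in the shocks, Barigozzi, Lippi and Luciani show that it generically has a finite Error Correction representation, and observe that $d$ error terms are enough. We ask which error terms are needed when $\mbf F_t$ comes from a polynomial state-space model. For every such model whose state can be recovered from finitely many observations, the answer is given by one linear space, formed by the level shifts that preserve the exact relations among the factors. Its dimension is the least possible number of error terms. This dimension is $d$ for linear vectors, but it is {\it zero} as soon as the stationary component is a generic polynomial of degree two or more. Thus, whatever its cointegration rank, a generic nonlinear singular vector has a {\it finite autoregression in first differences}. We bound its order, to within one lag if $r\ge q+2$. The same space determines which equilibrium errors can be recovered at rate $\sqrt n$ from $n$ series with $I(1)$ idiosyncratic components.
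\end{abstract}

\section{Introduction}

Large-dimensional Dynamic Factor Models write each of $n$ observed series as $x_{it}=\bm\lambda_i\mbf F_t+\epsilon_{it}$, where the $r$ common factors $\mbf F_t$ are driven by $q$ common shocks $\mbf u_t$. In macroeconomic applications one usually finds $r>q$, and $\mbf F_t$ is then called singular. Singularity simplifies the representation theory. \citet{AD} show that a stationary singular vector with rational spectral density generically has a finite autoregression. \citet{BLL}, henceforth BLL, consider the $I(1)$ case $(1-L)\mbf F_t=\mbf U(L)\mbf u_t$. The cointegration rank is then $c=r-q+d$, where $d$ is the number of transitory shocks. They prove that, generically and omitting constants,
\begin{equation}\label{vecm}
\mbf A^*(L)(1-L)\mbf F_t+\bm\alpha\bm\beta'\mbf F_{t-1}=\mbf U(0)\mbf u_t ,
\end{equation}
with $c$ error terms $\bm\beta'\mbf F_{t-1}$ and $\mbf A^*(L)$ of finite degree. See also \citet{DW} and, for estimation, \citet{BLL2}.

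BLL make two side observations. First, if $\mbf F_t$ is built by stacking lags of a $q$-dimensional vector, then $r-q$ of its cointegration vectors are ``trivial'', the corresponding errors being mere sums of differences (their Section 2.3). Second, the number of error terms in \eqref{vecm} can be lowered from $c$ to $d$ (their Appendix B). The last $d$ terms look indispensable, for the same reason that rules out a VAR in differences in \citet{EG}. In this paper we ask whether that is a consequence of cointegration or of linearity.

A small example suggests the answer. Let $r=3$, $q=2$, let $\mbf u_t$ be i.i.d.\ with a density, and let $T_t$ be the random walk with increments $u_{1t}$. Set
\begin{equation}\label{example}
F_{1t}=T_t,\qquad F_{2t}=T_t+u_{2t},\qquad F_{3t}=T_t+u_{2,t-1}+\theta u_{2t}^2 .
\end{equation}
For all $\theta$ we have $c=2$ and $d=1$, with equilibrium errors $e_{1t}=F_{2t}-F_{1t}$ and $e_{2t}=F_{3t}-F_{1t}$. Write $\Delta=1-L$. If $\theta=0$, then $e_{1t}-e_{2t}=\Delta e_{1t}$ is trivial, but no finite set of differences reveals $e_{1t}$. If $\theta\neq0$, then with probability one
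$$
e_{1t}=\frac{\Delta e_{1t}}2+\frac{\Delta e_{2t}-\Delta e_{1,t-1}}{2\theta\,\Delta e_{1t}} .
$$
Both errors, and both shocks, are now functions of $\Delta\mbf F_t$ and $\Delta\mbf F_{t-1}$. Hence $\Delta\mbf F_t$ follows an exact nonlinear autoregression of order two with no error term. We show that this is the typical situation for singular vectors, and we characterize the exceptions.

To our knowledge the question has not been studied. Nonlinear versions of the Granger Representation Theorem \citep{EM,BR,Saikkonen,DM} start from an Error Correction model and derive its trends. They do not exploit singularity. Recovery of a nonlinear state from finitely many observations is the subject of delay embedding theorems \citep{Takens,SYC,Stark}, of which the almost sure version of \citet{BGS} is the closest to our setting. There the system is deterministic or the forcing sequence is held fixed, and levels are observed. When polynomial perturbations are used, their degree grows with the number of delays. \citet{GS} invert multichannel Volterra filters by treating the monomials of the input as separate inputs, so that the number of outputs required grows with the number of such inputs. Here the shocks are unobserved, only differences are used, and degree two and $r=q+1$ are sufficient.

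Section \ref{sec2} introduces polynomial $I(1)$ vectors and a subspace $\G$ of $\R^c$, which collects the shifts of the equilibrium errors that no exact relation among the factors can detect. We prove that a combination of the errors is a function of finitely many differences if and only if it is orthogonal to $\G$. This gives trivial cointegration a meaning that does not depend on how the factors are chosen.

Section \ref{sec3} contains the main results. The least number of error terms is $\dim\G$ (Proposition \ref{ecm}). It equals $d$ in the linear case, and a rank condition on the second-order approximation of a given model implies that it is zero (Proposition \ref{second}). For arbitrary polynomial state dynamics and trend, and a generic stationary component of degree at least two, $(1-L)\mbf F_t$ has a finite autoregression, whose order we bound from both sides (Proposition \ref{generic}).

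In Section \ref{sec4} we turn to the variables $x_{it}$. With $I(1)$ idiosyncratic components, an equilibrium error can be recovered at rate $\sqrt n$ exactly when it is trivial. Section \ref{sec5} summarizes, and the algebraic proofs are in the Appendix.

\section{Linear and polynomial $I(1)$ vectors}\label{sec2}

\subsection{The model}

We keep the decomposition of $\mbf F_t$ into a trend and a stationary component, and allow both to be nonlinear in the shocks. Throughout, $\mbf y_t=(1-L)\mbf F_t$.

\begin{definition}\label{model}{\bf (Polynomial I(1) vector)} The $r$-dimensional process $\mbf F_t$, $t\in\mathbb Z$, is a polynomial $I(1)$ vector with $q\ge1$ shocks and $m$ states if
\begin{equation}\label{ss}
\mbf w_t=\mbf f(\mbf w_{t-1},\mbf u_t),\qquad
\mbf y_t=\bm\tau(\mbf w_{t-1},\mbf u_t)+\mbf h(\mbf w_t)-\mbf h(\mbf w_{t-1}),
\end{equation}
where $\mbf w_t\in\R^m$, $\mbf u_t\in\R^q$, the maps $\mbf f$, $\bm\tau$, $\mbf h$ are polynomial, $\mbf h(\mbf 0)=\mbf 0$, and:
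\begin{enumerate}
\item[(i)] $(\mbf w_t,\mbf u_t)$ is strictly stationary and ergodic, $\mbf u_t$ is independent of $(\mbf w_s,\mbf u_s)_{s<t}$, and $\mbf w_t$ and $\mbf u_t$ each have a density;
\item[(ii)] $\bm\tau(\mbf w_{t-1},\mbf u_t)$ is a non-zero martingale difference, and both it and $\mbf h(\mbf w_t)$ have finite variance;
\item[(iii)] the Jacobian of $\mbf w_m$ with respect to $(\mbf u_1,\ldots,\mbf u_m)$ has rank $m$ for some value of $(\mbf w_0,\mbf u_1,\ldots,\mbf u_m)$;
\item[(iv)] $\mbf u_t$ is a rational function of $(\mbf w_{t-1},\mbf w_t)$.
\end{enumerate}
The vector is singular if $r>q$.
\end{definition}

Let the $c$ columns of $\bm\beta$ be a basis of the null space of the covariance matrix of $\bm\tau(\mbf w_{t-1},\mbf u_t)$. We take the solution $\mbf F_t=\mbf T_t+\mbf h(\mbf w_t)$, where $\mbf T_0=\mbf 0$ and $\mbf T_t$ has increments $\bm\tau(\mbf w_{t-1},\mbf u_t)$. Thus $c$ is the cointegration rank, and the equilibrium errors
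$$\mbf e_t=\bm\beta'\mbf F_t=\bm\beta'\mbf h(\mbf w_t)$$
are stationary, with $\mbf e_t-\mbf e_{t-1}=\bm\beta'\mbf y_t$. We write
$$\bm\zeta^p_t=(\mbf e_t,\mbf y_t,\ldots,\mbf y_{t-p+1}),\qquad \bm\pi_{[s,t]}=(\mbf w_s,\mbf u_{s+1},\ldots,\mbf u_t),$$
and call $\bm\pi_{[s,t]}$ the path on $[s,t]$. Note that $\bm\zeta^p_t$ is a polynomial function of $\bm\pi_{[t-p,t]}$.

\begin{definition}\label{reg}{\bf (Regularity)} $\mbf F_t$ is regular if $\mbf w_t$ is a rational function of $\bm\zeta^p_t$ for some $p$.
\end{definition}

We add four comments.

\begin{enumerate}
\item[C1.] Every path has a density. A polynomial identity in the path therefore holds almost surely if and only if it holds identically, and a non-zero denominator vanishes with probability zero. The random variables that are rational functions of some path form a field $\K$, and the time shift is an automorphism of $\K$.

\item[C2.] If $\mbf f(\mbf w,\mbf u)=\mbf A\mbf w+\mbf B\mbf u$, then (iii) is controllability and (iv) says that $\mbf B$ has rank $q$. Finite Volterra moving averages are of this kind. A nonlinear state equation that fits the definition is $w_{1t}=\rho_1w_{1,t-1}+u_t$, $w_{2t}=\rho_2w_{2,t-1}+w_{1,t-1}^2$, with $|\rho_j|<1$.

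\item[C3.] If $\mbf F_t$ is regular, substitution in \eqref{ss} makes $\mbf y_t$ a rational function of $\mbf e_{t-1}$, $\mbf y_{t-1},\ldots,\mbf y_{t-p}$ and $\mbf u_t$. This is the nonlinear counterpart of \eqref{vecm}, with all $c$ error terms.

\item[C4.] A generic member of a BLL family, with i.i.d.\ shocks having a density, is a regular polynomial $I(1)$ vector. To see this, let $\mbf w_t$ be a basis of the linear span of the coordinates of $\mbf u_t$ and $\bm\zeta^p_t$, with $p$ large. By \eqref{vecm}, $\mbf w_t=\mbf A\mbf w_{t-1}+\mbf B\mbf u_t$ and $\mbf w_t$ is linear in $\bm\zeta^p_t$. Since $\mbf w_t$ is a causal moving average with non-singular covariance matrix, $\mbf A$ is stable and $(\mbf A,\mbf B)$ is controllable. If $\mbf y_t=\mbf K\mbf w_t$, then \eqref{ss} holds with $\bm\tau=\mbf U(1)\mbf u$ and $\mbf h=-\mbf K(\mbf I-\mbf A)^{-1}\mbf A\mbf w$.
\end{enumerate}

\subsection{Exact relations and trivial cointegration vectors}

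Each period brings $r$ new observations and only $q$ new shocks. If $r>q$, a long enough stretch of observations must therefore satisfy polynomial equations.

\begin{definition}\label{defG}{\bf (Invisible shifts)} An exact relation of length $p$ is a real polynomial $R$ such that $R(\bm\zeta^p_t)=0$ almost surely. For $\mbf a\in\R^c$, let $\partial_{\mbf a}R$ be the derivative of $R$ in the direction $\mbf a$ of the argument $\mbf e_t$. Let $\G_p$ be the set of all $\mbf a$ such that $\partial_{\mbf a}R$ is an exact relation whenever $R$ is an exact relation of length $p$. The space of invisible shifts is $\G=\bigcap_p\G_p$.
\end{definition}

The $\G_p$ are decreasing linear subspaces of $\R^c$, so $\G=\G_p$ for large $p$. By Taylor's formula, $\mbf a\in\G$ if and only if all exact relations remain true when $\mbf e_t$ is replaced by $\mbf e_t+s\mbf a$, $s\in\R$, and the differences are left unchanged.

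If every $\bm\zeta^p_t$ has a density, as in a non-singular VECM, there are no non-zero exact relations and $\G=\R^c$. In example \eqref{example} we have the relation $e_{2t}-e_{1t}+\Delta e_{1t}-\theta e_{1t}^2=0$. An invisible shift must then satisfy $a_2-a_1-2\theta a_1e_{1t}=0$, which forces $\mbf a=\mbf 0$ unless $\theta=0$.

The next statement, proved in Appendix \ref{pf1}, requires neither regularity nor genericity.

\begin{prop}\label{trivial} Let $\bm\ell\in\R^c$ and let $\bm\gamma$ be a $c\times j$ matrix, $j\ge0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\bm\ell'\mbf a=0$ for every $\mbf a\in\G$ such that $\bm\gamma'\mbf a=\mbf 0$.
\item[(b)] For some $p$, $\bm\ell'\mbf e_t$ is a rational function of $(\bm\gamma'\mbf e_t,\mbf y_t,\ldots,\mbf y_{t-p+1})$.
\item[(c)] For some $p$, $\bm\ell'\mbf e_t$ is almost surely a Borel function of the same variables.
\end{enumerate}
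\end{prop}

We call the cointegration vector $\bm\beta\bm\ell$, and the error $\bm\ell'\mbf e_t$, {\it trivial} if $\bm\ell$ is orthogonal to $\G$. By the case $j=0$ of Proposition \ref{trivial}, this means that $\bm\ell'\mbf e_t$ is a function of finitely many differences. The trivial vectors of BLL have this property. The property is also unaffected by invertible linear transformations of the factors, and makes sense when no stacked form exists.

\section{Representation theory for polynomial $I(1)$ vectors}\label{sec3}

\subsection{The error terms that cannot be removed}

We use a wide notion of representation, so that our negative results exclude every finite autoregression, linear or not.

\begin{definition}\label{rep}{\bf (Error Correction representation)} Let $\bm\gamma$ be $c\times j$ and let $\mbf X_t=(\bm\gamma'\mbf e_t,\mbf y_t,\ldots,\mbf y_{t-p+1})$. We say that $\mbf F_t$ has a representation of order $p$ with error terms $\bm\gamma'\mbf e_t$ if
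\begin{equation}\label{nvecm}
\mbf y_t=\bm\Psi(\mbf X_{t-1},\mbf v_t),\qquad t\in\mathbb Z,
\end{equation}
where $\bm\Psi$ is a Borel function and $\mbf v_t$ is a random vector independent of $\mathcal F_{t-1}=\sigma(\mbf e_s,\mbf y_s:\ s\le t-1)$. If $j=0$ we call \eqref{nvecm} an autoregression in differences.
\end{definition}

Suppose that \eqref{nvecm} holds. The law of $\mbf y_{t+1}$ given $\mathcal F_t$ depends only on $\mbf X_t$, and $\mbf X_{t+1}$ is a function of $\mbf X_t$ and $\mbf y_{t+1}$. By induction, the law of the whole future $(\mbf y_s)_{s>t}$ given $\mathcal F_t$ depends only on $\mbf X_t$. If a bounded variable $Z$ is $\mathcal F_t$-measurable and is also a function of the future, then $Z={\rm E}(Z\,|\,\mathcal F_t)$ is a function of $\mbf X_t$. Truncation removes the boundedness condition, and we obtain:
\begin{equation}\label{split}
\text{an $\mathcal F_t$-measurable function of $(\mbf y_s)_{s>t}$ is a Borel function of $\mbf X_t$.}
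\end{equation}
This is the splitting property of a state, familiar from stochastic realization theory \citep{LP}.

By the ergodic theorem,
$$
\mbf e_t={\rm E}\,\mbf e_t-\lim_{J\to\infty}\frac1J\sum_{i=1}^J\bm\beta'(\mbf y_{t+1}+\cdots+\mbf y_{t+i}) .
$$
So \eqref{split} applies to $\mbf e_t$. By Proposition \ref{trivial}, no non-zero $\mbf a\in\G$ can satisfy $\bm\gamma'\mbf a=\mbf 0$.

Conversely, suppose that no such $\mbf a$ exists. By Proposition \ref{trivial}, $\mbf e_t$ is a rational function of $\mbf X_t$ for large $p$. If $\mbf F_t$ is regular, the same is true of $\mbf w_t$, and \eqref{ss} gives \eqref{nvecm} with $\mbf v_t=\mbf u_t$. This establishes our first main result.

\begin{prop}\label{ecm}{\bf (Necessary and sufficient error terms)} Let $\mbf F_t$ be a regular polynomial $I(1)$ vector. It has a representation of finite order with error terms $\bm\gamma'\mbf e_t$ if and only if $\bm\gamma'$ is injective on $\G$. In that case $\bm\Psi$ can be taken rational, with $\mbf v_t=\mbf u_t$. In particular:
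\begin{enumerate}
\item[(i)] the least number of error terms is $\dim\G$;
\item[(ii)] a finite autoregression in differences exists if and only if $\G=\{\mbf 0\}$, that is, if and only if all cointegration vectors are trivial.
\end{enumerate}
The ``only if'' statements hold without regularity.
\end{prop}

\subsection{Linear and second-order approximations}

We now compute $\G$ in the linear case, and bound it for nonlinear models with a steady state. In this subsection the trend is linear as in BLL: $\bm\tau(\mbf w,\mbf u)=\bm\xi\bm\eta'\mbf u$, where $\bm\xi$ and $\bm\eta$ have full column rank $r-c=q-d$. The vectors $\bm\upsilon\in\R^q$ with $\bm\eta'\bm\upsilon=\mbf 0$ are the transitory directions.

Suppose that $\mbf f(\mbf 0,\mbf 0)=\mbf 0$. Let $\mbf A$, $\mbf B$, $\mbf H$ be the Jacobians $\partial\mbf f/\partial\mbf w$, $\partial\mbf f/\partial\mbf u$, $\partial\mbf h/\partial\mbf w$ at the origin, and suppose that $\mbf I-\mbf A$ is invertible and $\mbf B$ has rank $q$. The linear approximation has transfer function
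\begin{equation}\label{U}
\mbf U(z)=\bm\xi\bm\eta'+(1-z)\mbf H(\mbf I-\mbf Az)^{-1}\mbf B .
\end{equation}
Holding the shocks at $\varepsilon\bm\upsilon$ moves the steady state, to first order, to $\varepsilon\bm\omega$, where $\bm\omega=(\mbf I-\mbf A)^{-1}\mbf B\bm\upsilon$. Evaluate the three Jacobians in \eqref{U} at $(\varepsilon\bm\omega,\varepsilon\bm\upsilon)$, and let $\dot{\mbf U}_{\bm\upsilon}(z)$ be the derivative of the resulting matrix at $\varepsilon=0$. It depends only on the first and second derivatives of $\mbf f$ and $\mbf h$ at the origin.

\begin{prop}\label{second} In this setting, assume that $\mbf w_t=\bm\varphi(\bm\zeta^p_t)$ for all paths near the origin, for some $p$ and some smooth function $\bm\varphi$.
\begin{enumerate}
\item[(i)] The map $\bm\upsilon\mapsto\mbf a(\bm\upsilon)=\bm\beta'\mbf H(\mbf I-\mbf A)^{-1}\mbf B\bm\upsilon$ is injective on the transitory directions, and
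$$\G\subseteq\{\mbf a(\bm\upsilon):\ \bm\eta'\bm\upsilon=\mbf 0\}.$$
Hence $\dim\G\le d$. If $\mbf f$ and $\mbf h$ are linear, the two spaces coincide and $\dim\G=d$.
\item[(ii)] If $\bm\upsilon$ is transitory and $\mbf a(\bm\upsilon)\in\G$, then the $r\times2q$ matrix $\big(\mbf U(z)\ \ \dot{\mbf U}_{\bm\upsilon}(z)\big)$ has rank at most $q$ wherever it is defined. Hence $\G=\{\mbf 0\}$ if, for every transitory $\bm\upsilon\ne\mbf 0$, this rank exceeds $q$ for some $z$.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{pf3}. By comment C4, part (i) applies to the generic vectors of BLL. They have exactly $r-q$ independent trivial cointegration vectors, and they need $d$ error terms even if nonlinear autoregressions are allowed.

Part (ii) says that an error term can be indispensable only if a sustained transitory shock leaves the column space of $\mbf U(z)$ unchanged to first order. When $r=q$ this is no restriction at all. When $r>q$ it is a strong one, and it can be checked in a particular model, including one with cross-equation restrictions. In example \eqref{example}, with $\mbf w_t=(u_{1t},u_{2t},u_{2,t-1})'$ and $\bm\upsilon=(0,1)'$, the matrix in (ii) has a $3\times3$ minor equal to $2\theta(1-z)^2$.

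\subsection{Generic autoregressions in differences}

We return to arbitrary $\mbf f$ and $\bm\tau$, and assume neither a steady state nor regularity. As in BLL, the cointegration structure must not be altered by the genericity argument. We therefore vary only the stationary component.

\begin{definition}\label{family}{\bf (Family of degree k)} Fix $\mbf f$, $\bm\tau$ and the process $(\mbf w_t,\mbf u_t)$ as in Definition \ref{model}, with ${\rm E}\|\mbf w_t\|^{2k}<\infty$. The family of degree $k$ is obtained by letting $\mbf h$ range over all polynomial maps of degree at most $k$ with $\mbf h(\mbf 0)=\mbf 0$. Let $\bm\theta$ be the vector of the coefficients of $\mbf h$. A statement holds generically if it holds for all $\bm\theta$ outside the zero set of a non-zero polynomial.
\end{definition}

All members of a family have the same trend and the same cointegration vectors. The exceptional set is closed, nowhere dense and of Lebesgue measure zero.

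\begin{prop}\label{generic}{\bf (Generic absence of error correction)} Consider a family of degree $k\ge2$ with $r>q$, and set
$$
p=\begin{cases}\lfloor m/(r-q)\rfloor+1&\text{if } r\ge q+2,\\ 2m&\text{if } r=q+1.\end{cases}
$$
The following statements hold generically.
\begin{enumerate}
\item[(i)] The path $\bm\pi_{[t-p,t]}$, and hence $\mbf u_t$, $\mbf w_t$ and $\mbf e_t$, are rational functions of $\mbf y_t,\ldots,\mbf y_{t-p+1}$. Thus $\mbf F_t$ is regular, $\G=\{\mbf 0\}$, and there is a rational $\bm\Psi$ such that
\begin{equation}\label{dvar}
(1-L)\mbf F_t=\bm\Psi\big((1-L)\mbf F_{t-1},\ldots,(1-L)\mbf F_{t-p},\mbf u_t\big).
\end{equation}
\item[(ii)] There is no autoregression in differences of order less than $m/(r-q)$.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{pf4}. Its idea also explains why degree one fails. Differentiating an exact relation with respect to $\bm\theta$ shows that certain weighted sums $\sum_t\mu_t\psi(\mbf w_t)$ can be computed from the differences, for every polynomial $\psi$ of degree at most $k$. The weights add up to zero. If only linear $\psi$ are available, these sums are blind to a common shift of the states. Quadratic $\psi$ detect it.

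In particular, every generic BLL vector is a limit of quadratic vectors with the same trend that need no error term. The number of error terms is discontinuous at the linear model, and example \eqref{example} shows how: the coefficients of $\bm\Psi$ diverge as $\theta\to0$.

\section{Equilibrium errors and the variables $x_{it}$}\label{sec4}

Since $\G$ is defined by exact relations, one might expect it to be irrelevant when the factors are observed with error. We show that it determines how accurately the equilibrium errors can be extracted from a large panel.

Let $\mbf x_t=\bm\Lambda\mbf F_t+\bm\epsilon_t$ be $n$-dimensional, with $\bm\Lambda'\bm\Lambda/n$ converging to a positive definite matrix. BLL argue that in macroeconomic datasets $\bm\epsilon_t$ should be treated as $I(1)$. Its initial level is then arbitrary, so we consider estimators based on the differences $(1-L)\mbf x_s$. The loadings and the parameters of \eqref{ss} are taken as known.

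\begin{prop}\label{rate} Let $\mbf F_t$ be a regular polynomial $I(1)$ vector and let $\bm\ell\in\R^c$.
\begin{enumerate}
\item[(i)] Let $(1-L)\bm\epsilon_t$ have mean zero and a covariance matrix whose eigenvalues are bounded in $n$. If $\bm\ell'\mbf e_t$ is trivial, there is an estimator $\hat e_n$, using a fixed number of dates, such that $\hat e_n-\bm\ell'\mbf e_t=O_p(n^{-1/2})$. If $\G=\{\mbf 0\}$ the same rate is attained for $\mbf u_t$.
\item[(ii)] Let the $\epsilon_{it}$ be independent random walks with standard normal increments, independent of $(\mbf w_s,\mbf u_s)_{s\in\mathbb Z}$. If $\bm\ell'\mbf e_t$ is not trivial, then for all estimators $\hat e_n$ based on $\big((1-L)\mbf x_s\big)_{s\in\mathbb Z}$,
$$\sqrt n\,|\hat e_n-\bm\ell'\mbf e_t|\to\infty\quad\text{in probability.}$$
\end{enumerate}
\end{prop}

\begin{proof}
(i) We have $(\bm\Lambda'\bm\Lambda)^{-1}\bm\Lambda'(1-L)\mbf x_s=\mbf y_s+O_p(n^{-1/2})$. Insert these estimates in the rational function given by Proposition \ref{trivial}. With probability one that function is Lipschitz near the true value of its argument, which gives the rate. If $\G=\{\mbf 0\}$, then $\mbf u_t$ too is a rational function of finitely many differences.

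(ii) Take $t=0$ and $\mbf a\in\G$ with $\bm\ell'\mbf a=1$. We switch the invisible shift on and off so gradually that the idiosyncratic noise hides it. This is the device used in theorems of the type of \citet{MW}.

{\it The deformation.} By regularity, $\K$ is generated by the $\mbf e_s$ and $\mbf y_s$. Since $\partial_{\mbf a}$ preserves the exact relations, it defines a derivation $\partial$ of $\K$ with $\partial\mbf e_s=\mbf a$ and $\partial\mbf y_s=\mbf 0$, which commutes with the time shift. So $(\partial\mbf w_s,\partial\mbf u_s)$ is a stationary first-order variation of the path that shifts all the errors by $\mbf a$ and leaves the differences unchanged. With $p$ as in Definition \ref{reg}, its value at date $s$ is a rational function of $\bm\pi_{[s-p-1,s]}$.

For $i\in\mathbb Z$ let block $i$ consist of the dates $(i-1)m+1,\ldots,im$. Define a variation $\bm\chi^i$ as follows. It is zero before the block. Within the block, the shocks receive the variation of least norm that changes $\mbf w_{im}$ by $\partial\mbf w_{im}$. This exists almost surely and is rational in the path, by Definition \ref{model}(iii). After the block, $\bm\chi^i$ equals $(\partial\mbf w_s,\partial\mbf u_s)$. Then $\bm\chi^i$ changes $\mbf y_s$ only within block $i$. Let $K_i$ be the sum of the squares of these changes. The sequence $K_i$ is stationary and almost surely finite.

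Let $S_-$ and $S_+$ be the sums of $(1+K_i)^{-1}$ over $-N<i\le0$ and $0<i\le N$ respectively. Both diverge almost surely as $N\to\infty$, by the ergodic theorem. Put
$$
\bm\chi=\sum_{-N<i\le0}\frac{\bm\chi^i}{(1+K_i)S_-}\ -\sum_{0<i\le N}\frac{\bm\chi^i}{(1+K_i)S_+}.
$$
This is a rational vector field on the space of the paths $\bm\pi=\bm\pi_{[-Nm-p,Nm]}$. It changes $\mbf e_0$ by $\mbf a$ and leaves the first and the last state unchanged. Its effect on the whole sequence $\mbf y=(\mbf y_s)$ has squared norm at most $S_-^{-1}+S_+^{-1}$.

Fix $\delta>0$. Choose $N$ and a compact set $\mathcal C$ in the domain of $\bm\chi$ such that ${\rm P}(\bm\pi\in\mathcal C)\ge1-\delta$ and $S_-^{-1}+S_+^{-1}\le\delta^2$ on $\mathcal C$. Multiply $\bm\chi$ by a smooth function that equals one on $\mathcal C$ and has compact support in that domain, and let $\Theta_\varepsilon$ be the flow of the product. The flow fixes the first and the last state, so it affects no $\mbf y_s$ outside the window. Uniformly on $\mathcal C$, as $\varepsilon\downarrow0$,
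\begin{equation}\label{flow}
\bm\ell'\mbf e_0(\Theta_\varepsilon\bm\pi)=\bm\ell'\mbf e_0(\bm\pi)+\varepsilon+O(\varepsilon^2),\qquad
\|\mbf y(\Theta_\varepsilon\bm\pi)-\mbf y(\bm\pi)\|\le\delta\varepsilon+O(\varepsilon^2).
\end{equation}
Moreover, the law of $\Theta_\varepsilon\bm\pi$ tends to that of $\bm\pi$ in total variation. This is clear for a continuous density with compact support, and follows for any density by approximation in $L_1$.

{\it The bound.} Fix $M>0$ and let $P_n={\rm P}(|\hat e_n-\bm\ell'\mbf e_0|\le M/\sqrt n)$. Let $Q_\varepsilon$ be the joint law of $\bm\pi$ and of data generated with $\Theta_\varepsilon\bm\pi$ in place of $\bm\pi$. Thus $Q_0$ is the true law. Given $\bm\pi$, the law of the earlier history and of the later shocks depends only on the first state, which the flow fixes. Hence, as $\varepsilon\to0$ and uniformly in $n$, the event
$$E_\varepsilon=\big\{\bm\pi\in\mathcal C,\ \ |\hat e_n-\bm\ell'\mbf e_0(\Theta_\varepsilon\bm\pi)|\le M/\sqrt n\big\}$$
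satisfies $Q_\varepsilon(E_\varepsilon)\ge P_n-\delta-o(1)$.

Two Gaussian laws with identity covariance differ in total variation by at most the distance between their means. By \eqref{flow}, $Q_\varepsilon$ and $Q_0$ therefore differ by at most $\delta+C\sqrt n\,(\delta\varepsilon+O(\varepsilon^2))$, where $C=\sup_n\|\bm\Lambda\|/\sqrt n$. Now take $\varepsilon=3jM/\sqrt n$ for $j=1,\ldots,J$. By \eqref{flow} the $J$ events $E_\varepsilon$ are disjoint for large $n$. Adding their $Q_0$-probabilities gives
$$\limsup_n P_n\le J^{-1}+2\delta+3CJM\delta .$$
Let $\delta\to0$ and then $J\to\infty$. Thus $P_n\to0$ for every $M$.
\end{proof}

By Proposition \ref{second}(i), a generic linear model with transitory shocks always has equilibrium errors that fall under (ii), even with an infinitely long sample. By Proposition \ref{generic}, in a generic quadratic model they all fall under (i).

\section{Summary and conclusions}\label{sec5}

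In a regular polynomial $I(1)$ vector, error terms are needed only to locate the equilibrium errors along the shifts that the exact relations cannot detect. A non-singular VECM has no exact relations and needs all $c$ terms. A linear singular vector has only linear relations, which leave $d$ directions undetected. Generic quadratic terms leave none, and the first differences then follow a finite autoregression. The same distinction separates the equilibrium errors that can be recovered at rate $\sqrt n$ under $I(1)$ idiosyncratic components from those that cannot.

Two questions remain open. When $r=q+1$ we have only shown that the least order of \eqref{dvar} lies between $m$ and $2m$. Moreover, our results take the parameters as known. Since $\bm\Psi$ has poles and is ill-conditioned near the linear model, they do not imply that error terms should be dropped in estimation, and the finite-sample comparison requires a separate study.

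\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Algebraic preliminaries}

All fields have characteristic zero. For the standard facts in Remarks \ref{r1} and \ref{r2} see \citet[Chapters V and VIII]{Lang}.

\begin{rem}\label{r1} If $E$ is a subfield of an algebraically closed field $\Omega$ and $x\in\Omega\setminus E$, then some automorphism of $\Omega$ fixes $E$ pointwise and moves $x$.
\end{rem}

\begin{rem}\label{r2} A derivation of a field extends to any larger field. The transcendence degree of a finite family of rational functions is the rank of its Jacobian. Every linear relation among their differentials is a linear combination of gradients of polynomial relations among the functions. (Choose a transcendence basis in the family. The minimal polynomials of the other members give independent gradients, as many as required.)
\end{rem}

\begin{rem}\label{r3} By Definition \ref{model}(iii) and Remark \ref{r2}, the coordinates of $\mbf w_{t+m}$ are algebraically independent over $\R(\bm\pi_{[s,t]})$. Hence paths on intervals that are $m$ periods apart have jointly independent coordinates. Suppose also that $\kappa+1$ tuples are jointly independent over a field and that $E$ is an extension of transcendence degree at most $\kappa$. Then one of the tuples remains independent over $E$, since otherwise their total transcendence degree would fall by more than $\kappa$.
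\end{rem}

\begin{rem}\label{r4} Let the scalar $Z$ and the vector $\mbf X$ be rational functions of a path. If $Z=\Gamma(\mbf X)$ almost surely for a Borel function $\Gamma$, then $Z$ is algebraic over $\R(\mbf X)$.

Indeed, suppose it is not. On an open set of full measure, the Jacobian of $\mbf X$ has constant rank $\rho$ and that of $(\mbf X,Z)$ has rank $\rho+1$. Locally there are then coordinates such that $\mbf X$ depends on the first $\rho$ and $Z$ is the next one. By Fubini's theorem $\{Z=\Gamma(\mbf X)\}$ is a null set, which is impossible because the path has a density.
\end{rem}

\subsection{Proof of Proposition \ref{trivial}}\label{pf1}

Clearly (b) implies (c).

Assume (c), and let $\mbf X_t=(\bm\gamma'\mbf e_t,\mbf y_t,\ldots,\mbf y_{t-p+1})$. By Remark \ref{r4} there is a real polynomial $R$ such that $R(\mbf X_t,\bm\ell'\mbf e_t)=0$ and $R(\mbf X_t,\cdot)$ is not the zero polynomial. This is an exact relation. If $\mbf a\in\G$ and $\bm\gamma'\mbf a=\mbf 0$, then $R(\mbf X_t,\bm\ell'\mbf e_t+s\,\bm\ell'\mbf a)=0$ for all $s$. Hence $\bm\ell'\mbf a=0$, which is (a).

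Statement (a) says that $\bm\ell$ is the sum of a vector orthogonal to $\G$ and a combination of the columns of $\bm\gamma$. To prove (b) we may therefore assume that $\bm\ell$ is orthogonal to $\G$. Choose $p$ with $\G_p=\G$. Let $t_i=p+i(p+m)$ for $i=0,\ldots,c$, and let $P=t_c$. We show that $\bm\ell'\mbf e_P\in\R(\mbf y_1,\ldots,\mbf y_P)$.

Let $\sigma$ be an automorphism of the algebraic closure of $\K$ that fixes $\R(\mbf y_1,\ldots,\mbf y_P)$. The vector $\mbf a=\sigma(\mbf e_t)-\mbf e_t$ is the same for $t=0,\ldots,P$. By Remark \ref{r1} it suffices to show that $\bm\ell'\mbf a=0$.

The field $E=\R(\mbf a)$ has transcendence degree at most $c$. By Remark \ref{r3}, for one of the dates $t=t_i$ the coordinates of $\bm\pi_{[t-p,t]}$ are independent over $E$. Let $I$ be the set of polynomials over $E$ that vanish at $\bm\zeta^p_t$. Write a polynomial over $E$ as $\sum_\nu\alpha_\nu R_\nu$, with $R_\nu$ real and $\alpha_\nu\in E$ linearly independent over $\R$. Because the path is independent over $E$, this polynomial belongs to $I$ if and only if every $R_\nu$ is an exact relation.

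Let $R$ be an exact relation of length $p$. Applying $\sigma$ gives $R(\mbf e_t+\mbf a,\mbf y_t,\ldots,\mbf y_{t-p+1})=0$. Thus translation by $\mbf a$ maps the exact relations into $I$, and therefore maps $I$ into itself. Iterating, $R(\mbf e_t+s\mbf a,\mbf y_t,\ldots,\mbf y_{t-p+1})$ vanishes for all positive integers $s$, and so identically in $s$. Hence $\partial_{\mbf a}R\in I$.

Finally write $\mbf a=\sum_\nu\alpha_\nu\mbf a_\nu$, with $\mbf a_\nu\in\R^c$ and $\alpha_\nu$ linearly independent over $\R$. Then every $\partial_{\mbf a_\nu}R$ is an exact relation. So $\mbf a_\nu\in\G_p=\G$ for all $\nu$, and $\bm\ell'\mbf a=0$. \qed

\subsection{Proof of Proposition \ref{second}}\label{pf3}

(i) For a transitory $\bm\upsilon$, the constant sequence $(\bm\omega,\bm\upsilon)$ solves the state equation linearized at the origin. It changes $\mbf e_t$ by $\mbf a(\bm\upsilon)$ and leaves $\mbf y_t$ unchanged. Differentiating $\mbf w_t=\bm\varphi(\bm\zeta_t^p)$ gives $\bm\omega=\partial_{\mbf a(\bm\upsilon)}\bm\varphi(\mbf 0)$. So $\mbf a(\bm\upsilon)=\mbf 0$ implies $\bm\omega=\mbf 0$ and then $\bm\upsilon=\mbf 0$. If $\mbf f$ and $\mbf h$ are linear, adding $s(\bm\omega,\bm\upsilon)$ to a path gives another path. Since exact relations hold on all paths, $\mbf a(\bm\upsilon)\in\G$ in that case.

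Now let $\mbf a\in\G$ and $P>p$. The operator $\partial_{\mbf a}$ defines a derivation of $\R(\bm\zeta^P_P)$. By Remark \ref{r2} it extends to a derivation $\partial$ of $\R(\bm\pi_{[0,P]})$, that is, to a rational vector field on the space of paths. Let $\bm\omega_t=\partial\mbf w_t$ and $\bm\upsilon_t=\partial\mbf u_t$, and let $\mbf A_t$, $\mbf B_t$, $\mbf H_t$ be the Jacobians along the path. Then
\begin{equation}\label{var}
\bm\omega_t=\mbf A_t\bm\omega_{t-1}+\mbf B_t\bm\upsilon_t,\qquad
\bm\xi\bm\eta'\bm\upsilon_t+\mbf H_t\bm\omega_t-\mbf H_{t-1}\bm\omega_{t-1}=\mbf 0,\qquad
\bm\beta'\mbf H_t\bm\omega_t=\mbf a .
\end{equation}
For $t\ge p$ the chain rule gives $\bm\omega_t=\partial_{\mbf a}\bm\varphi(\bm\zeta^p_t)$ near the origin, off the poles of $\partial$. Hence $\bm\omega_t$ extends smoothly to a neighbourhood of the origin. So does $\bm\upsilon_t$ for $t>p$, because $\mbf B_t$ has rank $q$ there. By continuity \eqref{var} holds on that neighbourhood for $t>p$.

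At the origin $\bm\omega_t=\partial_{\mbf a}\bm\varphi(\mbf 0)$ does not depend on $t$. By \eqref{var}, $\bm\upsilon_t$ is then a constant $\bm\upsilon$ with $\bm\eta'\bm\upsilon=\mbf 0$, and $\mbf a=\mbf a(\bm\upsilon)$.

(ii) Let $\mbf Y$ be the map from $\bm\pi_{[p,P]}$ to $(\mbf y_{p+1},\ldots,\mbf y_P)$, and let $\bm\chi=(\bm\omega_p,\bm\upsilon_{p+1},\ldots,\bm\upsilon_P)$. By \eqref{var}, $D\mbf Y\,\bm\chi=\mbf 0$ near the origin. Differentiate this identity at the origin in the direction $\bm\iota$ of an impulse $\mbf u_{p+1}=\mbf b$:
$$D^2\mbf Y(\mbf 0)\big(\bm\iota,\bm\chi(\mbf 0)\big)+D\mbf Y(\mbf 0)\big(D\bm\chi(\mbf 0)\,\bm\iota\big)=\mbf 0 .$$
By symmetry of second derivatives, the first term is the derivative of $D\mbf Y(\varepsilon\bm\chi(\mbf 0))\,\bm\iota$ at $\varepsilon=0$. Along the path $\varepsilon\bm\chi(\mbf 0)$ we have $\mbf u_t=\varepsilon\bm\upsilon$ and $\mbf w_t=\varepsilon\bm\omega+O(\varepsilon^2)$. So this term consists of the first $P-p$ Taylor coefficients of $\dot{\mbf U}_{\bm\upsilon}(z)\mbf b$.

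Since $\bm\omega_p$ does not depend on $\mbf u_{p+1}$, the second term is the response of the linear approximation, started from a zero state, to a sequence of shocks that is linear in $\mbf b$. Hence $\dot{\mbf U}_{\bm\upsilon}(z)+\mbf U(z)\mbf K(z)=O(z^{P-p})$ for some $q\times q$ polynomial matrix $\mbf K(z)$. All minors of order $q+1$ of $\big(\mbf U(z)\ \ \dot{\mbf U}_{\bm\upsilon}(z)\big)$ are therefore $O(z^{P-p})$. As $P$ is arbitrary, they vanish. \qed

\subsection{Proof of Proposition \ref{generic}}\label{pf4}

We treat the coefficients $\bm\theta$ as indeterminates. Let $\FF=\R(\bm\theta)$ and let $\Omega$ be the algebraic closure of $\K(\bm\theta)$. The main task is to prove that
\begin{equation}\label{goal}
\FF(\mbf y_1,\ldots,\mbf y_P)=\FF(\bm\pi_{[0,P]})
\end{equation}
for $P=p$. We differentiate a relation with respect to generic coefficients and then apply an automorphism. This method comes from primitive element theorems; see in particular \citet[Section 5]{Pogudin}, where the degree of the generic polynomial grows with the transcendence degree. Steps 3 and 4 are what allow degree two.

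Differentials are taken with respect to the path. The Jacobian $\mbf B_t$ of $\mbf w_t$ with respect to $\mbf u_t$ has rank $q$ over $\K$, by Definition \ref{model}(iv). The Jacobian $(\mbf A_t\ \mbf B_t)$ with respect to $(\mbf w_{t-1},\mbf u_t)$ has rank $m$, because $\mbf w_t$ has a density. In particular $\mbf w_t\ne\mbf w_s$ for $t>s$.

\medskip\noindent{\bf Step 1: one period.} We claim that
\begin{equation}\label{one}
\mbf w_t\in\FF(\mbf w_{t-1},\mbf y_t)^m,\qquad \mbf w_{t-1}\in\FF(\mbf w_t,\mbf y_t)^m .
\end{equation}
Let $\mbf w_*$ be either of the two states. The path $\bm\pi_{[t-1,t]}$ has transcendence degree $q<r$ over $\FF(\mbf w_*)$. So $R(\bm\theta,\mbf w_*,\mbf y_t)=0$ for some non-zero real polynomial $R$. Choose $R$ of least degree in $\mbf y_t$. Then $\partial R/\partial y_i$ is non-zero at $(\bm\theta,\mbf w_*,\mbf y_t)$ for some $i$. Differentiating with respect to the coefficient $\theta_{ij}$ of $w_j$ in $h_i$ gives
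$$\frac{\partial R}{\partial y_i}\,(w_{jt}-w_{j,t-1})=-\frac{\partial R}{\partial\theta_{ij}},\qquad j=1,\ldots,m,$$
which proves \eqref{one}.

\medskip\noindent{\bf Step 2: consequences of a failure of \eqref{goal}.} Suppose that \eqref{goal} fails for some $P$. By Remark \ref{r1} and Definition \ref{model}(iv), an automorphism $\sigma$ of $\Omega$ fixes $\FF(\mbf y_1,\ldots,\mbf y_P)$ and moves one of $\mbf w_0,\ldots,\mbf w_P$. By \eqref{one} it moves all of them. Set
$$\bar{\mbf w}_t=\begin{pmatrix}1\\ \mbf w_t\end{pmatrix},\qquad \mbf D_t=\bar{\mbf w}_t\bar{\mbf w}_t'-\sigma(\bar{\mbf w}_t)\,\sigma(\bar{\mbf w}_t)' .$$
The first column of $\mbf D_t$ contains $\mbf d_t=\mbf w_t-\sigma(\mbf w_t)\ne\mbf 0$. Its lower right block is $\mbf w_t\mbf d_t'+\mbf d_t\mbf w_t'-\mbf d_t\mbf d_t'$. If $d_{jt}\neq0$, entry $(j,j)$ of this block determines $w_{jt}$, and entry $(i,j)$ then determines $w_{it}$. Therefore
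\begin{equation}\label{chord}
\text{$\mbf w_t$ is determined by $\mbf D_t$, and its coordinates belong to $\R(\mbf D_t)$.}
\end{equation}

Let $s\le P$, and suppose that $\sum_{t=1}^s\bm\rho_t'\,d\mbf y_t=0$ with $\bm\rho_t\in\Omega^r$. Put $\bm\rho_0=\bm\rho_{s+1}=\mbf 0$ and $\bm\mu_t=\bm\rho_t-\bm\rho_{t+1}$. We call $(\bm\mu_0,\ldots,\bm\mu_s)$ a {\it weight sequence}. We claim that
\begin{equation}\label{key}
\sum_{t=0}^s\bm\mu_t=\mbf 0,\qquad \sum_{t=0}^s(\mbf b'\bm\mu_t)\,\mbf D_t=\mbf 0\quad\text{for all }\mbf b\in\Omega^r .
\end{equation}
The first identity is obvious. For the second, by Remark \ref{r2} we may assume that $(\bm\rho_t)$ is the gradient in $\mbf y$ of a polynomial relation $R(\bm\theta,\mbf y_1,\ldots,\mbf y_s)=0$. Let $\psi$ be a monomial of degree one or two, with coefficient $\theta_{i\psi}$ in $h_i$. Differentiation gives
$$\sum_{t=0}^s\mu_{it}\,\psi(\mbf w_t)=-\frac{\partial R}{\partial\theta_{i\psi}} .$$
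The right-hand side and the $\mu_{it}$ are fixed by $\sigma$. Applying $\sigma$ and subtracting yields \eqref{key}. The same argument works on any subinterval of $[0,P]$.

\medskip\noindent{\bf Step 3: the case $r=q+1$.} Let $s$ be the least integer such that the coordinates of $\mbf y_1,\ldots,\mbf y_s$ are algebraically dependent over $\FF$. Since $(m+1)r>m+(m+1)q$, we have $s\le m+1$. Take a non-zero relation $\sum_{t=1}^s\bm\rho_t'\,d\mbf y_t=0$ with coefficients in $\K(\bm\theta)$. By minimality and stationarity, $\bm\rho_1\ne\mbf 0$ and $\bm\rho_s\ne\mbf 0$.

{\it The vectors $\bm\rho_1$ and $\bm\rho_s$ are not proportional.} Let $\mbf b_1,\ldots,\mbf b_q$ be the columns of $\mbf B_s$. Varying $\mbf u_s$ alone shows that $\bm\rho_s'$ annihilates $q$ vectors of the form $D\mbf h(\mbf w_s)\mbf b_j+\mbf c_j$. Next take a non-zero variation of $(\mbf w_0,\mbf u_1)$ that leaves $\mbf w_1$ unchanged. Its $\mbf w_0$-component $\mbf b_0$ is non-zero, because $\mbf B_1$ is injective. This variation shows that $\bm\rho_1'$ annihilates a vector $D\mbf h(\mbf w_0)\mbf b_0+\mbf c_0$. All the $\mbf b_j$ and $\mbf c_j$ have entries in $\K$.

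If $\bm\rho_1$ and $\bm\rho_s$ were proportional, the determinant of these $q+1$ vectors would be the zero polynomial in $\bm\theta$. Now the $q+1$ functionals $\psi\mapsto D\psi(\mbf w_s)\mbf b_j$ and $\psi\mapsto D\psi(\mbf w_0)\mbf b_0$ are linearly independent on the polynomials of degree at most two over $\K$. For suppose that $D\psi(\mbf w_s)\mbf b=\alpha D\psi(\mbf w_0)\mbf b_0$ for all such $\psi$. Linear $\psi$ give $\mbf b=\alpha\mbf b_0$. Squares of linear forms $l$ then give $\alpha\,l(\mbf b_0)\,l(\mbf w_s-\mbf w_0)=0$ for all $l$, so $\alpha=0$ and $\mbf b=\mbf 0$. Consequently $\bm\theta$ can be given values in $\K$ that turn the $q+1$ vectors into the columns of the identity matrix. This contradiction proves the assertion, and shows that $s\ge2$.

{\it All the $\mbf D_t$ lie in a small affine space.} Suppose that \eqref{goal} fails for some $P\ge2m$. Since $\bm\mu_0=-\bm\rho_1$ and $\bm\mu_s=\bm\rho_s$, we can choose $\mbf b$ in \eqref{key} with $\mbf b'\bm\mu_0=0$ and $\mbf b'\bm\mu_s\ne0$. Then $\mbf D_s$ is an affine combination of $\mbf D_1,\ldots,\mbf D_{s-1}$. Shifting the relation in time, each $\mbf D_t$ with $s\le t\le P$ is an affine combination of its $s-1$ predecessors. As $s-1\le m$, all of $\mbf D_1,\ldots,\mbf D_P$ lie in the affine hull of $\mbf D_1,\ldots,\mbf D_m$, whose dimension is at most $m-1$. By \eqref{chord}, each of $\mbf w_1,\ldots,\mbf w_P$ has transcendence degree at most $m-1$ over
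$$E=\FF\big(\bm\pi_{[0,m]},\,\sigma(\bm\pi_{[0,m]})\big).$$
Let $\kappa$ be the transcendence degree of $E$ over $\FF(\bm\pi_{[0,m]})$. By Remark \ref{r3}, one of the states $\mbf w_{2m},\mbf w_{3m},\ldots,\mbf w_{(\kappa+2)m}$ has transcendence degree $m$ over $E$. Hence
\begin{equation}\label{short}
P<(\kappa+2)m .
\end{equation}

{\it Conclusion.} Since $\kappa\le m+mq$, inequality \eqref{short} shows that \eqref{goal} holds for all large $P$. Let $t_P$ be the transcendence degree of $\mbf y_1,\ldots,\mbf y_P$ over $\FF$, so that $t_P=m+Pq$ for large $P$. By stationarity the increments $t_P-t_{P-1}$ are non-increasing. They equal $q+1$ for $P<s$, are at most $q$ for $P\ge s$, and are eventually equal to $q$. So $t_P=Pq+s-1$ for $P\ge s$, and $s=m+1$.

It follows that $t_m=m+mq$. Thus $\bm\pi_{[0,m]}$ is algebraic over $\FF(\mbf y_1,\ldots,\mbf y_m)$, and so is its image under $\sigma$. Hence $\kappa=0$, and \eqref{short} rules out a failure of \eqref{goal} at $P=2m$.

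\medskip\noindent{\bf Step 4: the case $r\ge q+2$.} Suppose that \eqref{goal} fails for $P=p$. Here $p\le m$, and the dimension $N=m+pq$ of the path is less than $rp$. The weight sequences on $[0,p]$ therefore form a space of dimension at least $rp-N>0$. If $p=1$, then \eqref{key} gives $\mbf D_0=\mbf D_1$, and \eqref{chord} gives $\mbf w_0=\mbf w_1$, which is false. So let $p\ge2$.

The vectors $\bar{\mbf w}_0,\ldots,\bar{\mbf w}_p$ are linearly independent. Otherwise some $\bar{\mbf w}_j$ with $j\le m$ lies in the span of its $j$ predecessors. By stationarity all later states then lie in the affine hull of $\mbf w_0,\ldots,\mbf w_{j-1}$. This contradicts Remark \ref{r3} applied to $\mbf w_{2m}$.

Given a non-zero sequence $(\bm\mu_t)$, group the dates with $\bm\mu_t\neq\mbf 0$ into {\it classes}, two dates being in the same class if their vectors are proportional. Let $\mbf W$ have columns $\bar{\mbf w}_t$, and let $\mbf M_{\mbf b}$ be diagonal with entries $\mbf b'\bm\mu_t$, where $t$ runs over these dates. Fix an invertible matrix $\mbf M$ among the $\mbf M_{\mbf b}$. A matrix that commutes with all the $\mbf M_{\mbf b}\mbf M^{-1}$ is block diagonal with respect to the classes.

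{\it No weight sequence has a class with a single date.} We use Jennrich's uniqueness argument \citep[see][]{Harshman}. By \eqref{key}, $\mbf W\mbf M_{\mbf b}\mbf W'=\sigma(\mbf W)\mbf M_{\mbf b}\,\sigma(\mbf W)'$. Since $\mbf W$ has full column rank and $\mbf M$ is invertible, $\sigma(\mbf W)=\mbf W\mbf Q$ with $\mbf Q\mbf M_{\mbf b}\mbf Q'=\mbf M_{\mbf b}$ for all $\mbf b$. So $\mbf Q$ commutes with every $\mbf M_{\mbf b}\mbf M^{-1}$ and is block diagonal. A class $\{t\}$ would make $\sigma(\bar{\mbf w}_t)$ proportional to $\bar{\mbf w}_t$, hence equal to it, contrary to Step 2.

We now show, by counting dimensions, that some weight sequence does have such a class. Keep the path fixed, and let $\bm\theta$ and $(\bm\mu_t)$ vary over the algebraic closure of $\K$. Let $\mathcal I$ be the constructible set of pairs in which $(\bm\mu_t)$ is a non-zero weight sequence for $\bm\theta$ and every class has at least two dates. By the previous paragraph, the fibre of $\mathcal I$ over the generic $\bm\theta$ consists of all non-zero weight sequences. So, if $\lambda$ is the number of coefficients in $\bm\theta$,
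\begin{equation}\label{lower}
\dim\mathcal I\ge\lambda+rp-N .
\end{equation}

{\it An upper bound for $\dim\mathcal I$.} Fix one of the finitely many patterns, with $\nu$ zero vectors and $l\ge1$ classes of sizes $n_1,\ldots,n_l\ge2$. Let $n_*=\sum_jn_j$, so that $p+1=\nu+n_*$. The sequences with this pattern are described by $l$ directions and $n_*$ scalars, subject to the non-trivial condition $\sum_t\bm\mu_t=\mbf 0$. Their dimension is at most
$$d_1=l(r-1)+n_*-1 .$$

For a given sequence, being a weight sequence is a system of $N$ affine equations in $\bm\theta$. If a variation of the path changes the states by $\mbf v_0,\ldots,\mbf v_p$, the linear part of the corresponding equation is $\sum_t\bm\mu_t'D\mbf h(\mbf w_t)\mbf v_t$. The rank of the system is $N-d_2$, where $d_2$ is the dimension of the space of variations for which this expression vanishes for all $\mbf h$. The solutions $\bm\theta$ thus have dimension at most $\lambda-N+d_2$.

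To bound $d_2$, take such a variation, and let $\mbf V$ have columns $(0,\mbf v_t')'$ for the dates with $\bm\mu_t\ne\mbf 0$. The terms of degree at most two in $\mbf h$ give $\mbf V\mbf M_{\mbf b}\mbf W'+\mbf W\mbf M_{\mbf b}\mbf V'=\mbf 0$ for all $\mbf b$. Hence $\mbf V=\mbf W\mbf Q$ with $\mbf Q\mbf M_{\mbf b}+\mbf M_{\mbf b}\mbf Q'=\mbf 0$. Again $\mbf Q$ commutes with every $\mbf M_{\mbf b}\mbf M^{-1}$. So $\mbf S=\mbf Q\mbf M$ is block diagonal and skew-symmetric. Its columns sum to zero, because the first row of $\mbf V$ is zero and that of $\mbf W$ consists of ones. We use three consequences:
\begin{enumerate}
\item[(a)] For $t$ in class $j$, $\mbf v_t$ lies in a space of dimension at most $n_j-2$. Indeed, its column of $\mbf S$ has a zero diagonal entry and zero sum.
\item[(b)] If $\mbf v_t=\mbf 0$ for all but two dates of a class, then $\mbf v_t=\mbf 0$ for those two as well. Indeed, a $2\times2$ skew-symmetric matrix with zero column sums is zero.
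\item[(c)] If $\mbf v_t=\mbf 0$, then each of $\mbf v_{t+1}$ and $\mbf v_{t-1}$ lies in a space of dimension at most $q$. Indeed, the range of $\mbf B_{t+1}$ and the kernel of $(\mbf A_t\ \mbf B_t)$ have dimension $q$.
\end{enumerate}

A variation is determined by $\mbf v_0,\ldots,\mbf v_p$, since the $\mbf B_t$ are injective. Impose $\mbf v_t=\mbf 0$ one date at a time, starting in class 1 and always adding a date adjacent to those already treated. The first date lowers the dimension by at most $n_1-2$, by (a). Every other date lowers it by at most $q$, by (c). The last two dates of each class do not lower it, by (b). Therefore
$$d_2\le n_1-2+q(\nu+n_*-2l).$$
If $n_1\ge3$ the bound improves by $q$, because the first date has then been counted twice. Using $p=\nu+n_*-1$,
\begin{align*}
rp-d_1-d_2&\ge(r-q)\nu+(r-1)(l-1)+(r-q-1)(n_*-2l)-(n_1-2)\\
&\ge(r-q)\nu+(r-1)(l-1),
\end{align*}
where the last step uses $r-q\ge2$ and $n_*-2l\ge n_1-2$. The final expression is positive unless $\nu=0$ and $l=1$. In that case $n_1=p+1\ge3$ and the improvement by $q$ applies.

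Thus $d_1+d_2<rp$ for every pattern and every sequence with that pattern. So $\dim\mathcal I<\lambda+rp-N$, which contradicts \eqref{lower}. This proves \eqref{goal}.

\medskip\noindent{\bf Step 5: numerical values of $\bm\theta$.} Statements \eqref{goal} and \eqref{one} amount to finitely many rational formulas. Their denominators are non-zero polynomials in $\bm\theta$ and the path. For $\bm\theta$ outside the zero set of a non-zero polynomial, they remain non-zero polynomials in the path. For such $\bm\theta$ the formulas hold almost surely, at all dates by stationarity. Then $\G=\{\mbf 0\}$ by Proposition \ref{trivial}, and substituting the formula for $\mbf w_{t-1}$ in \eqref{ss} gives \eqref{dvar}. This proves (i).

For (ii), suppose that an autoregression in differences of order $p'$ exists for such a $\bm\theta$. By (i), $\mbf w_t$ is a function of $\mbf y_t,\ldots,\mbf y_{t-p+1}$, and also of $\mbf y_{t+1},\ldots,\mbf y_{t+p}$. By \eqref{split} and Remark \ref{r4}, it is algebraic over $\R(\mbf y_t,\ldots,\mbf y_{t-p'+1})$. By \eqref{one} and Definition \ref{model}(iv), so is the whole path $\bm\pi_{[t-p',t]}$. Comparing transcendence degrees gives $m+p'q\le p'r$. \qed

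\end{document}
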